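\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\sloppy

\title{A Bit of Symmetry for Secure Gaussian Source Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice describes an independent and identically distributed Gaussian source to Bob at rate $R$, while Eve sees the message and the past source and reconstruction symbols. The payoff is Eve's mean squared error minus Bob's, divided by the source variance. Song, Cuff and Poor showed that, with at least one bit of secret key per symbol, the optimal payoff is $1-2^{-2R}$. Their proof rests on a general coding theorem for secrecy systems. This paper gives a direct proof. Alice uses the key to flip the signs of the source symbols and then applies an ordinary vector quantizer. A single reflection shows that Eve can do no better than guess the mean, for every quantizer and every blocklength. The converse is one Gaussian integral. The only other ingredient is Shannon's rate-distortion theorem for the Gaussian source, whose proof is included.
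\end{abstract}

\section{Introduction}
This work gives an elementary proof of the main theorem of Song, Cuff and Poor \cite[Theorem 3]{scp}, including its extension there to the strongest of their three eavesdroppers. The theorem concerns an independent and identically distributed (i.i.d.) Gaussian source under squared error. It says that one key bit per symbol gives Bob the least distortion that the communication rate allows and, at the same time, holds Eve to the distortion of a blind guess.

Perfect secrecy in the sense of Shannon \cite{shannon-secrecy} calls for as much key as message. Yamamoto \cite{yamamoto} studied the weaker requirement that the eavesdropper's reconstruction be poor. Cuff \cite{cuff} strengthened this criterion by showing Eve the past behavior of the system before each guess. The resulting tradeoff has a single-letter characterization \cite{cuff}, proved in full by Schieler and Cuff \cite{sc}.

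The only earlier proof of the Gaussian theorem known to us is the one in \cite{scp}. It evaluates that characterization at a Gaussian reconstruction $Y$, with $|Y|$ public and the sign of $Y$ secret. The evaluation is short because the work lies in the general theorem. There, achievability uses a superposition code, a likelihood encoder and the soft covering lemma, and the converse identifies auxiliary random variables. The treatment in \cite{sc} is also for finite alphabets, so it must be carried over to continuous ones (see the remark in \cite[Section I]{satpathy}).

In this paper, we keep the idea from \cite{scp} of hiding signs, but we hide the signs of the \emph{source}, before compression. Random signs do not change the law of a centered i.i.d.\ Gaussian sequence, so the quantizer performs as it would without them. Negating one source symbol together with its key bit changes nothing that Eve has seen when she guesses that symbol, so her best guess is zero. These two observations replace the general coding theorem. No auxiliary random variables, soft covering or discretization are needed, and the secrecy argument is exact at each blocklength.

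The ingredients have precedents. Keyed sign changes are an old scrambling device, used for example in video encryption \cite{shi}. The closest analysis is by Yu, Li and Li \cite{yu}. They apply keyed sign changes, permutations and orthogonal maps to a Gaussian source before uncoded transmission, at no cost to the legitimate receivers, and measure secrecy against a list decoder. Flipping a whole block with one key bit appears in \cite[Section I-A]{sc} for binary sources. Agarwal et al.\ \cite{agarwal} show that such mirroring maximizes Eve's squared error for symmetric real sources, without compression or disclosure of the past. Encryption before compression was studied by Johnson et al.\ \cite{johnson}. Our converse is a form of Shannon's lower bound \cite{shannon-rd}, and it is known that showing the decoder the past of an i.i.d.\ source does not lower the rate-distortion function \cite{wm}. What we add is that sign scrambling followed by an ordinary quantizer is optimal under causal disclosure, which yields the theorem of \cite{scp} directly.

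\section{Problem Setup}
We use the model of \cite{scp}. The source $X^n$ is i.i.d.\ with law $p_0=\mathcal{N}(\mu_0,\sigma_0^2)$, where $\sigma_0>0$. Rates are in bits per symbol. Alice and Bob share a key $K$ of $\lfloor nR_s\rfloor$ fair bits, independent of $X^n$. From $(X^n,K)$, Alice forms a public message $M\in\mathcal{M}$, where $|\mathcal{M}|\le 2^{nR}$.

At time $i$, Bob outputs $Y_i$ based on $(M,K)$ and the past $(X^{i-1},Y^{i-1},Z^{i-1})$. Eve, who knows the code, outputs $Z_i$ based on $M$ and side information $S_i^E$. There are three scenarios:
\begin{itemize}
\item \emph{Weak eavesdropper:} $S_i^E=Z^{i-1}$.
\item \emph{Causal source awareness:} $S_i^E=(X^{i-1},Z^{i-1})$.
\item \emph{Causal general awareness:} $S_i^E=(X^{i-1},Y^{i-1},Z^{i-1})$.
\end{itemize}
Each party may also use private randomness, independent of the source, the key and the randomness of the others. The payoff of a block is
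\begin{equation*}
\pi(x^n,y^n,z^n)\triangleq\frac{\|z^n-x^n\|^2-\|y^n-x^n\|^2}{n\sigma_0^2}.
\end{equation*}
We disregard codes that give Bob infinite mean squared error against some strategy of Eve with finite error, since their payoff is $-\infty$.

\begin{defn}\label{def}
The triple $(R,R_s,\Pi)$ is achievable if
\begin{equation*}
\lim_{n\to\infty}\ \sup_{\mathrm{Alice,\,Bob}}\ \inf_{\mathrm{Eve}}\ \E\,\pi(X^n,Y^n,Z^n)\ge\Pi .
\end{equation*}
The largest such $\Pi$ is denoted by $\Pi_{p_0}(R,R_s)$.
\end{defn}

Applying $t\mapsto(t-\mu_0)/\sigma_0$ to all three sequences reduces the problem to $p_0=\mathcal{N}(0,1)$, which we assume in the proofs.

\section{Secrecy Rate-Payoff Regions}
A \emph{quantizer} of rate $R$ is a measurable map $Q:\mathbb{R}^n\to\mathbb{R}^n$ taking at most $2^{nR}$ values. We need one classical fact, which involves neither a key nor an eavesdropper. The Appendix gives its standard proof.

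\begin{lem}[Shannon \cite{shannon-rd}]\label{rd}
For every $R\ge0$ there are quantizers $Q_n$ of rate $R$ whose distortions $D_n\triangleq\frac1n\E\|Q_n(W^n)-W^n\|^2$ on $W^n\sim\mathcal{N}(0,I_n)$ satisfy $\limsup_{n}D_n\le2^{-2R}$.
\end{lem}

\subsection{Optimal Payoff for $R_s\ge1$ bit}

\begin{thm}[Song, Cuff and Poor \cite{scp}]\label{main}
Let the source be i.i.d.\ Gaussian, and let $R\ge0$ and $R_s\ge1$. Under causal source awareness, and also under causal general awareness,
\begin{equation*}
\Pi_{p_0}(R,R_s)=1-2^{-2R}.
\end{equation*}
This payoff is achieved by deterministic codes in which Bob uses only $(M,K)$.
\end{thm}

\begin{proof}
\emph{Converse.} Fix a code and put $D=2^{-2R}$. Let Eve always output $0$, so that her distortion per symbol is $1$. Condition on the key and on the private randomness of Alice and Bob, which leaves the law of $X^n$ unchanged. On message $m$, Bob's output at time $i$ is then a function $y_i(m,x^{i-1})$. Bounding the term for the transmitted message by the sum over all messages, we get
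\begin{align*}
&\E\exp\Big(\frac{\|X^n\|^2}{2}-\frac{\|X^n-Y^n\|^2}{2D}\Big)\\
&\quad\le\sum_{m\in\mathcal{M}}\int_{\mathbb{R}^n}\prod_{i=1}^n
\frac{e^{-(x_i-y_i(m,x^{i-1}))^2/(2D)}}{\sqrt{2\pi}}\,dx^n\\
&\quad=|\mathcal{M}|\,D^{n/2}\le1 .
\end{align*}
Here we integrate in the order $x_n,\dots,x_1$, and each integration gives $\sqrt D$. Now remove the conditioning and use $e^t\ge1+t$ to obtain
\begin{equation*}
\E\|X^n-Y^n\|^2\ge D\,\E\|X^n\|^2=nD.
\end{equation*}
Thus, at every blocklength, no code guarantees a payoff above $1-2^{-2R}$.

\emph{Achievability.} Read $n$ bits of the key as independent uniform signs $K_1,\dots,K_n\in\{-1,1\}$. Take $Q_n$ from Lemma~\ref{rd} and set
\begin{equation}\label{scheme}
W_i=K_iX_i,\qquad \hat W^n=Q_n(W^n),\qquad Y_i=K_i\hat W_i .
\end{equation}
The message $M$ is the index of $\hat W^n$ among the values of $Q_n$, so Bob can compute $Y^n$ from $(M,K)$.

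For each value of the key, $W^n$ has the same law as $X^n$, and $|Y_i-X_i|=|\hat W_i-W_i|$. Hence Bob's distortion is $D_n$.

Now fix $i$ and any strategy of Eve. Substituting recursively for her earlier outputs, we can write $Z_i$ as a function of $M$, the pairs $(X_j,Y_j)$ with $j\ne i$, and her private randomness. Apply the reflection
\begin{equation*}
(X_i,K_i)\mapsto(-X_i,-K_i),
\end{equation*}
keeping the other source symbols, the other key bits and her randomness fixed. This preserves the joint law of all these variables. It does not change $W^n$, so it changes neither $M$ nor any $(X_j,Y_j)$ with $j\ne i$, and therefore it does not change $Z_i$. It follows that $(X_i,Z_i)$ and $(-X_i,Z_i)$ have the same law, and
\begin{align}
\E(Z_i-X_i)^2&=\tfrac12\,\E\big[(Z_i-X_i)^2+(Z_i+X_i)^2\big]\nonumber\\
&=\E Z_i^2+\E X_i^2\ \ge\ \E X_i^2. \label{eve}
\end{align}
Since $\E X_i^2=1$, the code guarantees the payoff $1-D_n$. By Lemma~\ref{rd} and the converse, the limit in Definition~\ref{def} exists and equals $1-2^{-2R}$.
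\end{proof}

The way the key size is rounded does not matter. If $K$ is instead uniform on $\{1,\dots,N\}$ with $N=\lfloor2^{nR_s}\rfloor$, take the signs from $K\bmod 2^n$. They are uniform given the event $K\le2^n\lfloor N/2^n\rfloor$, whose probability is $1$ if $R_s=1$ and tends to $1$ if $R_s>1$. By (\ref{eve}), Eve's distortion is at least this probability. Bob's distortion and the converse are unaffected.

Some form of Lemma~\ref{rd} is unavoidable, because Theorem~\ref{main} implies it: let Eve output $0$ and fix the key value that is best for Bob.

\subsection{Weak Eavesdropper}
The same argument recovers the payoff in \cite[Theorem 1]{scp}, using the whole-block flip of \cite{sc,agarwal}.

\begin{cor}
For an i.i.d.\ Gaussian source and a weak eavesdropper, $\Pi_{p_0}(R,R_s)=1-2^{-2R}$ for all $R\ge0$ and $R_s>0$. One key bit per block suffices.
\end{cor}

\begin{proof}
The converse above used neither the key rate nor Eve's side information. For achievability, use (\ref{scheme}) with a single uniform sign $K_1=\dots=K_n$. Bob's distortion is again $D_n$. Negating $X^n$ and this sign together preserves their joint law and fixes $M$, which is all that Eve observes. Hence (\ref{eve}) holds.
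\end{proof}

\section{Fixed Quantizer Special Case}
The analysis of (\ref{scheme}) used only the symmetry of the source. It also allowed Eve to see future pairs $(X_j,Y_j)$ as well as past ones. We record what it gives for a quantizer that is fixed in advance.

\begin{cor}\label{fixed}
Let $X^n$ have finite second moments and a law that is unchanged when any one coordinate is negated. Use (\ref{scheme}) with any quantizer $Q$ and with $n$ independent uniform signs, independent of $X^n$. Then
\begin{equation*}
\E\|Y^n-X^n\|^2=\E\|Q(X^n)-X^n\|^2,
\end{equation*}
and every estimate of $X_i$ from $M$ and $(X_j,Y_j)_{j\ne i}$ has mean squared error at least $\operatorname{Var}(X_i)$.
\end{cor}

\begin{proof}
By hypothesis, $W^n$ has the law of $X^n$ for each key value, which gives the first claim. The reflection of $(X_i,K_i)$ still preserves the joint law, so (\ref{eve}) gives the second.
\end{proof}

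For a scalar quantizer that is an odd function, (\ref{scheme}) is simply a one-time pad on the sign of each quantized symbol, and it does not matter whether the flip comes first or last. For a vector quantizer the order does matter. A codeword with some of its signs flipped need not be a codeword, so it need not have an $nR$-bit index. Flipping first avoids this difficulty and asks nothing of the codebook.

\section{Conclusion}
For an i.i.d.\ Gaussian source under squared error, with at least one key bit per symbol, secrecy and compression can be handled separately. Sign flips give Eve maximal distortion, and any asymptotically optimal quantizer then gives the optimal payoff $1-2^{-2R}$. Causal disclosure with $R_s<1$ lies outside the theorem and is not treated here; \cite{scp} obtains achievable payoffs in that range from the single-letter characterization.

\appendix[Proof of Lemma~\ref{rd}]
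This is the usual random coding argument. We drop the superscript $n$ on vectors. For $R=0$, take $Q_n\equiv0$.

Let $R>0$, fix $2^{-2R}<\delta<\delta'<1$, and put $J=\lfloor2^{nR}\rfloor-1$, which is positive for large $n$. Let $V\sim\mathcal{N}(0,(1-\delta)I_n)$ and $W-V\sim\mathcal{N}(0,\delta I_n)$ be independent. Then $W\sim\mathcal{N}(0,I_n)$, and
\begin{equation*}
L(w,v)\triangleq\frac{p(v|w)}{p(v)}
=\delta^{-n/2}\exp\Big(\frac{\|w\|^2}{2}-\frac{\|w-v\|^2}{2\delta}\Big).
\end{equation*}
Call $v$ \emph{good for} $w$ if $\|w-v\|^2\le n\delta'$ and $L(w,v)\le J/n$. Let $a(w)$ be the conditional probability, given $W=w$, that $V$ is good for $w$. By the law of large numbers, $\frac1n\|W-V\|^2\to\delta$ and $\frac1n\log_2L(W,V)\to\frac12\log_2(1/\delta)<R$ in probability. Hence $\E\,a(W)\to1$.

Draw $J$ independent codewords from $p(v)$, independently of $W$. Since $p(v)\ge(n/J)\,p(v|w)$ whenever $v$ is good for $w$, each codeword is good for $w$ with probability at least $na(w)/J$. The probability $\epsilon_n$ that no codeword is good for $W$ therefore satisfies
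\begin{equation*}
\epsilon_n\le\E\,e^{-na(W)}\le\E[1-a(W)]+e^{-n}\to0,
\end{equation*}
where the second inequality uses the convexity of $a\mapsto e^{-na}$ on $[0,1]$.

Add the origin to the codebook and map $W$ to a nearest codeword. The squared error is at most $n\delta'$ if some codeword is good, and at most $\|W\|^2$ in any case. Since $\E\|W\|^4=n^2+2n\le3n^2$, the Cauchy--Schwarz inequality bounds the distortion per symbol, averaged over codebooks, by $\delta'+\sqrt{3\epsilon_n}$.

Thus the infimum $D_n^*$ of the distortion over quantizers of rate $R$ satisfies $\limsup_nD_n^*\le\delta'$. Let $\delta'\downarrow2^{-2R}$, and choose $Q_n$ with distortion at most $D_n^*+1/n$.\hfill$\square$

\end{document}
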